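# The Partial Constraint Satisfaction Problem: Lifting Facets without Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper a short proof is given of the lifting theorem of Koster, van Hoesel and Kolen: for a connected constraint graph, a non-trivial facet defining inequality of the partial constraint satisfaction polytope remains facet defining when a domain value is duplicated together with its coefficients. We show directly that the lifted face is a maximal proper face. No dimension formula, rank computation or classification of special inequalities is needed. The proof also shows exactly which trivial facets can be lifted in this way.

## 1 The partial constraint satisfaction problem

An instance of the partial constraint satisfaction problem (PCSP) consists of a connected graph $G=(V,E)$, a finite non-empty domain $D_v$ for each vertex $v$, and penalties on the values of each vertex and on the pairs of values of each edge. One looks for an assignment of one value to each vertex with the least total penalty. Frequency assignment and maximum satisfiability can both be modelled in this way.

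The associated polytope was studied by Koster, van Hoesel and Kolen [2]. Their main theorem [2, Theorem 3.2] says that a non-trivial facet lifts to a facet when a copy of a value $d$ is added to a domain $D_u$. Their proof rests on two auxiliary results.

- *Classification* [2, Lemma 3.1]. A facet defined by a homogeneous inequality in the edge variables belonging to $(u,d)$ is trivial.
- *Rank* [2, Lemma 3.2]. On a non-trivial facet, the solutions that select $d$ for $u$ have the largest possible rank in the variables belonging to $(u,d)$.

The theorem then follows by counting affinely independent solutions against a formula for the dimension of the polytope [2, Theorem 2.1].

Pironio [3] observed that for complete bipartite $G$ the polytope is a two-party Bell polytope, and extended the counting proof to any number of parties. Choudhary, Barbosa and Cabello [1] treat noncontextual polytopes by means of affine bases. For an analogue for prepare-and-measure polytopes we refer to Zambrini Cruzeiro [6].

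The shortest earlier argument that we know of is given by Yang and Qian [5, Section 2.2] for Bell polytopes. They take an equation that holds on the lifted face, subtract a multiple of the lifted equation, and show that nothing remains. This avoids the final count, but keeps counterparts of both auxiliary results. The rank statement is part of their Lemma 2.1 and assumes that the inequality depends on at least two settings of the party concerned. The other facets are classified separately [5, Section 2.1].

The proof below applies to every connected constraint graph and uses neither auxiliary result. Two of its ingredients occur in this earlier work. Replacing $d$ by its copy in a solution on the facet goes back to [2]. The fact that a sum of functions of separate variables is minimized term by term is used in [2, Lemma 3.1] and in [5, Sections 1.2 and 2]. Here we apply it to an inequality defining a larger face, and this finishes the proof at once.

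In Section 2 we define the polytope and its trivial facets. The lifting theorem is proved in Section 3. The last section explains why the auxiliary results can be dropped.

## 2 Formulation, Faces and Trivial Facets

An assignment is encoded by the variables

$$
y(v,a)=\begin{cases}1 & \text{if } a \text{ is selected for } v\\ 0 & \text{otherwise}\end{cases}
\qquad v\in V,\ a\in D_v,
$$

and

$$
x(v,a,w,b)=y(v,a)\,y(w,b) \qquad \{v,w\}\in E,\ a\in D_v,\ b\in D_w,
$$

where $x(v,a,w,b)$ is identified with $x(w,b,v,a)$. We call the resulting vectors $(y,x)$ *solutions*. They are the feasible points of the $\{0,1\}$-program in [2], and their convex hull is the *partial constraint satisfaction polytope* $X$ of $(G,D_V)$, where $D_V=(D_v)_{v\in V}$.

Let $P$ be the convex hull of a finite set $S$. A *face* of $P$ is a non-empty set of the form $\{z\in P \mid g(z)=0\}$, where $g$ is an affine function that is non-negative on $P$. We say that $g\ge 0$ *defines* this face. A face is *proper* if it differs from $P$, and it is a *facet* if it has dimension $\dim P-1$. We use only the following two textbook facts (see Schrijver [4, Chapter 8]).

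**(F1)** Every face is the convex hull of the points of $S$ that it contains.

**(F2)** The facets are exactly the proper faces that are maximal under inclusion.

As in [2], a facet of $X$ is *trivial* if it is defined by some inequality $x(v,a,w,b)\ge 0$. Non-triviality will be used in the following form.

**Lemma 2.1** *Let $\{v,w\}\in E$, $a\in D_v$ and $b\in D_w$. If a facet $F$ of $X$ is not defined by $x(v,a,w,b)\ge 0$, then $F$ contains a solution with $x(v,a,w,b)=1$.*

**Proof.** Otherwise, by (F1), $F$ lies in the face defined by $x(v,a,w,b)\ge 0$. That face is proper, since some assignment selects $a$ for $v$ and $b$ for $w$. By (F2) it equals $F$, a contradiction. ∎

## 3 The lifting theorem

In this section we fix a vertex $u$ and a value $d\in D_u$, and we add a new value $d'$ to $D_u$. Let $X'$ be the polytope of the extended problem, and let $\delta_u$ be the set of neighbours of $u$. We regard $X$ as a subset of $X'$ by setting all new variables to zero.

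For an assignment $t=(t_v)_{v\ne u}$ of the other vertices, let $z(d,t)$ and $z(d',t)$ be the solutions that complete $t$ with $d$ and with $d'$, respectively. Every solution of the extended problem either lies in $X$ or has the form $z(d',t)$.

We can now prove the main theorem of [2].

**Theorem 3.1** *Let $X$ be the polytope of $(G,D_V)$, with $G$ connected. If $\pi x\le\pi_0$ defines a non-trivial facet of $X$, then*

$$
\pi x+\sum_{v\in\delta_u}\ \sum_{a\in D_v}\pi(u,d,v,a)\,x(u,d',v,a)\ \le\ \pi_0 \tag{1}
$$

*defines a facet of $X'$.*

**Proof.** Let $F$ be the given facet. Since $\pi\neq 0$, the connected graph $G$ has an edge, so $\delta_u\ne\emptyset$. The left hand side of (1) equals $\pi x$ on $X$ and takes the same value at $z(d',t)$ as at $z(d,t)$. Hence (1) is valid for $X'$ and defines a proper face $F'$ with $F'\cap X=F$. Let $H$ be a face of $X'$ that strictly contains $F'$, and let $g\ge 0$ define $H$. By (F2) it suffices to show that $g$ vanishes at every solution.

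First we consider the solutions in $X$. By (F1), $H$ contains a solution outside $F'$. Interchanging $d$ and $d'$ is a permutation of the coordinates that preserves $X'$ and $F'$, so we may assume that this solution lies in $X$. Then $H\cap X$ is a face of $X$ that strictly contains the facet $F$. By (F2), $g$ vanishes on $X$.

Next we consider the solutions $z(d',t)$. They differ from $z(d,t)\in X$ only in the variables of $u$ and of the edges at $u$. Therefore, for every $t$,

$$
0\ \le\ g(z(d',t))\ =\ g(z(d',t))-g(z(d,t))\ =\ c+\sum_{v\in\delta_u}h_v(t_v), \tag{2}
$$

where $c=\gamma(u,d')-\gamma(u,d)$ and $h_v(a)=\gamma(u,d',v,a)-\gamma(u,d,v,a)$, with $\gamma$ denoting the coefficients of $g$.

Let $v\in\delta_u$ and $a,b\in D_v$. By Lemma 2.1 there is a solution $z(d,t)\in F$ with $t_v=a$. Then $z(d',t)\in F'\subseteq H$, so the right hand side of (2) is zero at $t$. Changing $t_v$ from $a$ to $b$ in (2) gives $0\le h_v(b)-h_v(a)$. As $a$ and $b$ are arbitrary, each $h_v$ is constant. So $g(z(d',t))$ does not depend on $t$. We have just seen that it is zero for some $t$, and hence it is zero for all $t$. ∎

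The facet $F'$ is again non-trivial, so the theorem can be applied repeatedly. Indeed, by Lemma 2.1 every old $x$-variable equals one at some solution in $F$, and replacing $d$ by $d'$ gives such a solution in $F'$ for every new $x$-variable.

The same proof settles the case of trivial facets.

**Corollary 3.1** *Let $G$ be connected, and let $\pi x\le\pi_0$ define a facet $F$ of $X$. Then (1) defines a facet of $X'$ if and only if $F$ is not defined by any of the inequalities $x(u,d,v,a)\ge 0$ with $v\in\delta_u$ and $a\in D_v$.*

**Proof.** The proof of Theorem 3.1 uses non-triviality only to apply Lemma 2.1 to the variables $x(u,d,v,a)$. So the condition is sufficient.

Conversely, suppose that $x(u,d,v,a)\ge 0$ defines $F$. The solutions outside $F'$ are then exactly the $z(d,t)$ and the $z(d',t)$ with $t_v=a$. The face of $X'$ defined by $x(u,d',v,a)\ge 0$ misses only the latter. It is thus a proper face that strictly contains $F'$, and $F'$ is not a facet. ∎

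Corresponding exceptions for Bell polytopes and noncontextual polytopes are described in [1, 3, 5].

## 4 Concluding Remarks

The saving comes from testing the lifted face against a valid inequality instead of an arbitrary equation. A function $c+\sum_{v\in\delta_u}h_v(t_v)$ of unrestricted sign is forced to vanish only by $1+\sum_{v\in\delta_u}(|D_v|-1)$ independent zeros. The rank statements in [2] and [5] supply these zeros, and the classifications deal with the facets for which they are not available.

A non-negative function of this form vanishes as soon as every value of every neighbour occurs in one of its zeros, and non-triviality gives this immediately. For example, if $u$ has $k$ neighbours with two values each, then two zeros that differ at every neighbour suffice, whereas $k+1$ are needed without the sign condition. The symmetry between $d$ and $d'$ is what keeps the sign available: it makes $g$ vanish on $X$ without subtracting a multiple of (1).

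The proof places no restriction on the sizes of the domains, and in particular it covers $|D_u|=1$. It does use, in (2), that each variable involves at most two vertices. We therefore make no claim about the results of [1, 3, 5] for polytopes whose variables involve three or more measurements.
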